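\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\title{False Discovery Proportion Control under Arbitrary Dependence\\ for Insensitive $p$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When nothing is known about the dependence among $m$ $p$-values, the classical way to keep the false discovery proportion (FDP) below $q$ with probability $1-\alpha$ is to shrink the Benjamini--Hochberg (BHq) critical values by a factor of about $\alpha/\log m$. We show that this entire factor can be avoided if the $p$-values are computed from independent records and have small multiplicative sensitivity, a property that Dwork, Su, and Zhang introduced for differential privacy. Our procedure recomputes the $p$-values on random sub-databases and turns their covariation into a finite-sample bound on the number of false discoveries in every rejection set. The bound holds under arbitrary dependence and needs no joint null model or invariance. If the dependence happens to be local and discoveries are numerous, the procedure uses $(1+o(1))n$ records and polynomial time to make every discovery that BHq makes from $n$ records at level $(1-o(1))q$. We prove that neither access to the records nor the sensitivity condition can be dropped, and we give a differentially private version. The main tool is a reverse hypercontractive inequality for subsampling.
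\end{abstract}

\section{Introduction}

Large scientific databases tend to be dependent across features and independent across individuals. In a genome-wide association study, the test statistics of different variants are correlated in ways that are hard to model, while the participants are commonly treated as independent draws. Most of the theory of multiple testing starts from the vector of $p$-values. It therefore pays for the first fact and gains nothing from the second.

The price is high. Suppose that a procedure rejects $R$ of $m$ hypotheses and that $V$ of the rejected ones are true nulls. Its \emph{false discovery proportion} is $\fdp=V/\max\{R,1\}$, and its \emph{false discovery rate} is $\fdr=\E\,\fdp$. The Benjamini--Hochberg procedure (BHq) at level $q$ finds the largest $k$ with $p_{(k)}\le qk/m$ and rejects the $k$ smallest $p$-values \cite{BH}. Under arbitrary dependence, its level must be divided by about $\log m$ to control the FDR \cite{BY,GR}. Dependence can also make the FDP highly variable, so one would prefer the guarantee $\P(\fdp>q)\le\alpha$. The known critical values for this are about $\alpha qk/(m\log m)$ when $1\ll k\ll m$ \cite{Hommel,LR}. For $m=10^6$ and $\alpha=0.05$, they are more than two hundred times smaller than those of BHq.

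Our starting point is the work of Dwork, Su, and Zhang on private multiple testing \cite{DSZ}. To calibrate privacy noise, they observed that standard $p$-values change only by a small factor when one record is replaced. To control errors, they separately assumed that the true null $p$-values are jointly independent. We show that the first property can take over the role of the second. For insensitive $p$-values, any dependence strong enough to harm BHq can be detected from the database in hand, without knowing which hypotheses are null. The resulting procedure, CertifiedBHq (Algorithm~\ref{alg}), is valid under every dependence structure and asymptotically pays nothing when the dependence is local.

The next two subsections state the main results and the inequality behind them. Section~\ref{sec:proc} constructs the procedure, Section~\ref{sec:valid} proves its validity, and Section~\ref{sec:power} treats power and privacy. Section~\ref{sec:disc} discusses limitations.

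\subsection{Certifying BHq}

A \emph{$p$-value function} is a symmetric measurable map from $n$ records to $[0,1]$. The database $D=(X_1,\dots,X_N)$ has $N>n$ independent records, and $D_S$ denotes the records indexed by $S$. For a true null $j$ we assume only marginal validity: $\P(p_j(D_S)\le t)\le t$ for all $t$ and all $S$ of size $n$. Two databases are \emph{adjacent} if they differ in one record.

\begin{definition}[\cite{DSZ}]
A $p$-value function $p$ is \emph{$(\eta,\nu)$-sensitive} if, on any two adjacent inputs, its values are either both at most $\nu$ or within a factor $e^\eta$ of each other.
\end{definition}

For $m$ polynomial in $n$, the binomial and truncated exponential $p$-values have this property with $\eta=O(\sqrt{(\log n)/n})$ and $\nu=m^{-1-c}$ \cite[Examples 2.6 and 2.7]{DSZ}.

The next condition is used only to analyze power. The procedure is not told whether it holds.

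\begin{definition}\label{def:linked}
Let the records be i.i.d., and let $p_j$ read each record $X$ only through a feature $A_j(X)$. Distinct indices $j,k$ are \emph{unlinked} if the law of $(A_j(X),A_k(X))$ is within total variation distance $1/(Nm^2)$ of the product of its marginals. The $p$-values are \emph{$d$-linked} if each $j$ is unlinked from all but at most $d$ indices, counting $j$ itself.
\end{definition}

This condition concerns pairs only. Independent blocks of size $d$ satisfy it. So does a geometrically $\beta$-mixing sequence of features, with $d=O(\log(Nm))$.

\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$ and $c,C>0$. Let the $p$-values be $(\eta,\nu)$-sensitive with $\eta\le n^{-1/4-c}$ and $n^{-C}\le\nu\le q/(2m)$. For $n\ge n_0(q,c,C)$, CertifiedBHq can be run on $N=n+\lceil n/\sqrt{\log n}\rceil$ records, with polynomially many $p$-value evaluations and arithmetic operations, so that the following hold.
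\begin{enumerate}
\item[(a)] Whatever the dependence among the $p$-values,
\[
\P(\fdp>q)\le\frac1{\log n}\qquad\text{and}\qquad\fdr\le q .
\]
\item[(b)] Suppose the $p$-values are $d$-linked. Let $\mathcal R^\star$ be the rejection set of BHq, at a level $q'=q-O(1/\log n)$, on the first subsample of $n$ records that the procedure draws. Except with probability $n^{-c+o(1)}$, CertifiedBHq rejects all of $\mathcal R^\star$ whenever $|\mathcal R^\star|\ge dn^c$.
\end{enumerate}
\end{theorem}

Part (b) makes no assumption on the effect sizes or on the proportion of true nulls. Theorems~\ref{thm:envelope} and~\ref{thm:power} give both parts for general parameters, with explicit constants.

Theorem~\ref{thm:main} uses access to the records and small sensitivity. If either is removed, a loss of order $\alpha$ in the level returns, even on instances with independent $p$-values.

\begin{theorem}\label{thm:lower}
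Fix $0<q\le1/2$ and $0<\alpha\le1/10$. Let $m=4n\to\infty$ and $N/n\to1$, and let the $j$th null hypothesis be that $p_j$ is marginally valid. Consider either of two settings.
\begin{enumerate}
\item[(i)] The $p$-values are $(\eta,\nu)$-sensitive with $\eta=O(\sqrt{(\log n)/n})$ and $\nu=o(1/m)$, but the procedure sees only one vector of $p$-values.
\item[(ii)] The procedure sees all $N$ records, but the sensitivity is unrestricted.
\end{enumerate}
In each setting there are $p$-value functions, and a distribution under which they are $1$-linked, with the following property. Any procedure with $\P(\fdp>q)\le\alpha$ for all i.i.d.\ records makes, under this distribution and with probability at least $1/2-o(1)$, $\Omega(m)$ fewer rejections than BHq at level $10\alpha q$.
\end{theorem}

Earlier ways of avoiding the classical corrections rely on some knowledge of the joint distribution. The FDP bounds of \cite{GW,KR} assume independence. Conditional calibration \cite{FL} controls the FDR given a model for the dependence. Gaussian statistics are the subject of much recent work: BHq can exceed its nominal level \cite{Dobriban}, but it obeys inflated FDR bounds that do not depend on $m$ \cite{Wei,SG}. Under weak dependence BHq is asymptotically valid \cite{STS}, but there the weak dependence is a hypothesis of the error guarantee.

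The closest earlier results use resampling. Permutation methods give finite-sample simultaneous FDP bounds \cite{Mein,HSG,BNR}, and require a known group that preserves the \emph{joint} law of the null $p$-values. Marginal validity does not supply such a group. For example, a vector of fair signs need not be symmetric under a global sign flip. Bootstrap and subsampling methods \cite{RW} need no group, but their guarantees are asymptotic with $m$ fixed. Stability selection \cite{MB,SS} also recomputes discoveries on subsamples, and bounds an expected number of selections. To our knowledge, Theorem~\ref{thm:main} is the first finite-sample FDP guarantee that needs neither a joint model nor an invariance and still reaches the BHq critical values.

\subsection{A new technique for bounding false discoveries}

Let $m_0$ be the number of true nulls. At most $m_0t$ null $p$-values fall below $t$ on average. By Markov's inequality, the count is at most $(1+\theta)m_0t$ with probability at least $\theta/(1+\theta)$. This bound has the right size but holds with low probability. We show that, with \emph{high} probability, the database has a non-negligible fraction of sub-databases on which essentially the same bound holds. If the count hardly varies across sub-databases, the bound must then hold on most of them. That last condition can be checked from the data.

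The first step rests on the following inequality. Throughout, $\gamma=(N-n)/N$, $S$ is a uniformly random $n$-subset of $\{1,\dots,N\}$, and $\E_S,\P_S$ average over $S$ with $D$ fixed.

\begin{theorem}\label{thm:reverse}
Let the records be independent. Let $f$ be a symmetric function of $n$ records with values in $(0,1]$ that changes by at most a factor $e^{1/5}$ between adjacent inputs. Then $u(D)=\E_Sf(D_S)$ satisfies
\[
\E\big[u(D)^{-\gamma/3}\big]\le\big(\E\,u(D)\big)^{-2}.
\]
\end{theorem}

Mossel, Oleszkiewicz, and Sen \cite{MOS} proved inequalities of this kind for all positive functions when a fraction of the records is \emph{redrawn} from the population. An analyst can only \emph{delete} records, and then some condition on $f$ is needed. If $f$ indicates the presence of a type of record that has probability $1/n$, and $N\le2n$, then $\E u$ and $\P(u=0)$ are both bounded away from zero. Theorem~\ref{thm:reverse} shows that a constant bound on multiplicative sensitivity is enough, on any sample space. In spirit it is an ``It Ain't Over Till It's Over'' theorem \cite{MOO} for subsampling.

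\section{The CertifiedBHq Procedure}\label{sec:proc}

\subsection{Soft counts}

Fix a confidence parameter $\alpha\in(0,1)$ and a slack $\theta\in(0,1/3]$. Counting the $p$-values below a threshold would destroy insensitivity, so we replace $\mathbf 1\{p\le t\}$ by the larger quantity
\[
h_t(p)=\Big(\frac{t}{\max\{t,p\}}\Big)^{K},\qquad K=1+\frac1\theta .
\]
It has two properties that we need. First, if $p$ is $(\eta,\nu)$-sensitive and $t\ge\nu$, then $h_t(p)$ changes by at most a factor $e^{\kappa}$ between adjacent inputs, where $\kappa=K\eta$. Second, since $h_t$ is nonincreasing, a marginally valid $p$ satisfies
\begin{equation}\label{eq:mean}
\E\,h_t(p)\le\int_0^\infty h_t(s)\,\mathrm ds=(1+\theta)t .
\end{equation}

\subsection{Developing CertifiedBHq}

For $0<\nu\le1$, we use the thresholds $\T=\{e^{-i\theta}:i=0,1,\dots\}\cap[\nu,1]$. For $t\in[\nu,1]$, let $t^+$ be the smallest element of $\T$ that is at least $t$, so that $t\le t^+\le e^\theta t$. Set
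\[
\beta=\frac{\alpha}{3|\T|},\qquad
\omega=\Big(\frac{\beta\theta^2}{4}\Big)^{3/\gamma},\qquad
B=\Big\lceil\max\Big\{m^2,\ \frac{16\log(1/\beta)}{\omega}\Big\}\Big\rceil .
\]
Our requirement on the sensitivity is
\begin{equation}\label{eq:eta}
\eta\le\frac{\theta^2}{10\log(2/\omega)} .
\end{equation}
Since $K\le2/\theta$, it implies $\kappa\le\theta/(5\log(2/\omega))\le1/5$.

\begin{algorithm}[ht]
\caption{The CertifiedBHq Procedure}\label{alg}
\begin{algorithmic}[1]
\REQUIRE database $D$, $p$-value functions $p_1,\dots,p_m$, and parameters $q,\alpha,\theta,\nu$
\ENSURE a set of rejected hypotheses
\STATE draw independent uniform $n$-subsets $S_1,\dots,S_B$ of $\{1,\dots,N\}$
\STATE set $P_j=p_j(D_{S_1})$ and $R(t)=\#\{j:P_j\le t\}$
\FOR{$t\in\T$}
\STATE set $x_{jb}=h_t(p_j(D_{S_b}))$ for all $j$ and $b$
\STATE set $\widehat C_{jk}=\overline{x_jx_k}-\bar x_j\bar x_k$, where bars denote averages over $b$
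\STATE set $\Xi(t)=\sum_{j,k=1}^m\max\{\widehat C_{jk},0\}$ and $\Gamma(t)=3\sqrt{\Xi(t)/\omega}$
\ENDFOR
\STATE find the largest $t\in\T$ with $e^{3\theta}mt+\Gamma(t)\le qR(t)$
\STATE reject $\{j:P_j\le t\}$, or nothing if there is no such $t$
\end{algorithmic}
\end{algorithm}

Without $\Gamma$ and the slack, the stopping rule is that of BHq. The statistic $\Xi(t)$ bounds the variance, across subsamples, of the soft count of \emph{every} set of hypotheses, and in particular of the unknown set of true nulls. Studying the variability of false discoveries through pairwise covariances goes back to Owen \cite{Owen} and Efron \cite{Efron}. The work here is to show that covariances computed within one database give a valid finite-sample bound.

\section{Proving FDP Control Using Reverse Hypercontractivity}\label{sec:valid}

Let $\mathcal H_0$ be the set of true nulls, $\pi_0=m_0/m$, and $V(t)=\#\{j\in\mathcal H_0:P_j\le t\}$. The goal of this section is the following bound.

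\begin{theorem}\label{thm:envelope}
Let the records be independent, and let the true null $p$-values be $(\eta,\nu)$-sensitive with \eqref{eq:eta}. With probability at least $1-\alpha$,
\begin{equation}\label{eq:envelope}
V(t)\le e^{3\theta}m_0t+\Gamma(t)\qquad\text{for all }t\in\T .
\end{equation}
In particular, CertifiedBHq satisfies $\P(\fdp>q)\le\alpha$.
\end{theorem}

Nothing is assumed about the false null $p$-values. Following \cite{DSZ}, call a set of $R$ rejections \emph{compliant} at level $q$ if all its $p$-values are at most $qR/m$. The bound \eqref{eq:envelope} covers all such sets at once. It also gives post hoc bounds in the sense of \cite{GS,BNR}, and a confidence bound on $m_0$.

\begin{corollary}\label{cor}
The following statements hold on the event \eqref{eq:envelope}.
\begin{enumerate}
\item If $\nu\le q/m$, every compliant set of size $R\ge1$ has $\fdp\le e^{4\theta}\pi_0q+\Gamma((qR/m)^+)/R$.
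\item Every set $\mathcal R$ of hypotheses, however chosen, satisfies
\[
|\mathcal R\cap\mathcal H_0|\le\min_{t\in\T}\big[e^{3\theta}mt+\Gamma(t)+\#\{j\in\mathcal R:P_j>t\}\big].
\]
\item For every $t\in\T$ with $t<e^{-3\theta}$, we have $m_0\le(m-R(t)+\Gamma(t))/(1-e^{3\theta}t)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine \eqref{eq:envelope} with $|\mathcal R\cap\mathcal H_0|\le V(t)+\#\{j\in\mathcal R:P_j>t\}$. Take $t=(qR/m)^+$ for the first claim and $\mathcal R=\{1,\dots,m\}$ for the third.
\end{proof}

\subsection{The inequality for subsampling}

We use the following modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM}.

\begin{lemma}\label{lem:lsi}
Let $Z$ be a bounded function of independent variables $X_1,\dots,X_N$, and let $Z_i$ be a bounded function of the variables other than $X_i$. With $\phi(x)=e^x-x-1$, for every real $\lambda$,
\[
\lambda\E[Ze^{\lambda Z}]-\E[e^{\lambda Z}]\log\E[e^{\lambda Z}]\le\sum_{i=1}^N\E\big[e^{\lambda Z}\phi(-\lambda(Z-Z_i))\big].
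\]
\end{lemma}

The proof below first shows that $\log(1/u)$ bounds its own squared leave-one-out differences. This is an entropic form of the stability of bagging \cite{SBW}. It then applies the Herbst argument for self-bounding functions \cite[Chapter 6]{BLM}.

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Any two values of $f$ are within a factor $e^{n/5}$, so $Z=-\log u$ is bounded and nonnegative. Put
\[
u_i=\E_S[f(D_S)\mid i\notin S],\qquad Z_i=-\log u_i,\qquad a_i=u_i/u,\qquad\Delta_i=Z-Z_i=\log a_i .
\]
Note that $Z_i$ does not depend on $X_i$. If $i\in S$, exchange $i$ for a uniform element outside $S$, and otherwise leave $S$ alone. The result is uniform among the subsets that omit $i$, and $f$ changes by at most a factor $e^{1/5}$. Hence $|\Delta_i|\le1/5$.

Fix $D$, and let $\widetilde\P$ be the law of $S$ with density $f(D_S)/u\le1/u$ relative to the uniform law. Then $\widetilde\P(i\notin S)=\gamma a_i$. Exactly $\gamma N$ indices are omitted, so $\sum_ia_i=N$. Maclaurin's inequality for elementary symmetric means gives
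\[
\E_S\prod_{i\notin S}a_i\le\Big(\frac1N\sum_ia_i\Big)^{N-n}=1 .
\]
By Jensen's inequality,
\[
\gamma\sum_ia_i\log a_i=\widetilde\E\log\prod_{i\notin S}a_i\le\log\widetilde\E\prod_{i\notin S}a_i\le\log\frac1u=Z .
\]
Also $a_i\log a_i-a_i+1=\int_0^{\Delta_i}se^s\,\mathrm ds\ge e^{-1/5}\Delta_i^2/2$. Summing over $i$ and using $\sum_ia_i=N$, we get
\[
\sum_i\Delta_i^2\le2e^{1/5}Z/\gamma .
\]

Let $|\lambda|\le1$ and $A=3/(2\gamma)$. Since $\phi(x)\le e^{|x|}x^2/2$ and $e^{2/5}<3/2$, we have $\sum_i\phi(-\lambda\Delta_i)\le A\lambda^2Z$. For $G(\lambda)=\log\E e^{\lambda Z}$, Lemma~\ref{lem:lsi} therefore gives
\[
\lambda G'(\lambda)-G(\lambda)\le A\lambda^2G'(\lambda).
\]
This says that $H(\lambda)=(1/\lambda-A)G(\lambda)$, extended continuously at $0$, is nonincreasing on $[-1,1]$. As $\gamma/3=1/(2A)$,
\[
A\,G(\gamma/3)=H(\gamma/3)\le H(-1)=(1+A)\log(1/\E u).
\]
Dividing by $A\ge1$ proves the claim.
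\end{proof}

\subsection{Controlling the FDP}

Theorem~\ref{thm:reverse} turns a bound on an expectation into a high-probability statement about sub-databases.

\begin{lemma}\label{lem:good}
Let $W$ be a positive symmetric function of $n$ records that changes by at most a factor $e^\kappa$ between adjacent inputs, where $\kappa\le\theta/(5\log(2/\omega))$. If $\E W(D_S)\le\mu$, then with probability at least $1-\beta$ over $D$,
\[
\P_S\big(W(D_S)\le e^{2\theta}\mu\big)\ge\omega/2 .
\]
\end{lemma}

\begin{proof}
Let $J=\log(2/\omega)/\theta$ and $f=\min\{1,(e^\theta\mu/W)^J\}$. Since $J\kappa\le1/5$, Theorem~\ref{thm:reverse} applies to $f$. By Markov's inequality,
\[
\E u\ge\P(W(D_S)\le e^\theta\mu)\ge1-e^{-\theta}\ge\theta/2 .
\]
Hence $\P(u<\omega)\le\omega^{\gamma/3}\,\E u^{-\gamma/3}\le4\omega^{\gamma/3}/\theta^2=\beta$. Finally, $f\le e^{-\theta J}=\omega/2$ wherever $W>e^{2\theta}\mu$, so $u\le\P_S(W(D_S)\le e^{2\theta}\mu)+\omega/2$.
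\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
We may assume $m_0\ge1$. Fix $t\in\T$, and set
\[
W=\sum_{j\in\mathcal H_0}h_t(p_j),\qquad W_b=W(D_{S_b}),\qquad v=e^{3\theta}m_0t .
\]
Let $\overline W$ and $s^2$ be the empirical mean and variance of $W_1,\dots,W_B$. Then $V(t)\le W_1$, and
\[
s^2=\sum_{j,k\in\mathcal H_0}\widehat C_{jk}\le\Xi(t).
\]

By \eqref{eq:mean} and \eqref{eq:eta}, Lemma~\ref{lem:good} applies with $\mu=e^\theta m_0t$. So, except with probability $\beta$, the database satisfies $\P_S(W(D_S)\le v)\ge\omega/2$. For such a database, Chernoff's bound shows that at least $\omega B/4$ of the $W_b$ are at most $v$, except with probability $e^{-\omega B/16}\le\beta$. In that case $s^2\ge(\omega/4)(\overline W-v)_+^2$, and so
\[
\overline W\le v+2s/\sqrt\omega .
\]
By Chebyshev's inequality, at most a fraction $\omega$ of the $W_b$ exceed $\overline W+s/\sqrt\omega$. The $W_b$ are exchangeable, so $W_1$ is one of these with probability at most $\omega\le\beta$.

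Thus $V(t)\le v+3s/\sqrt\omega\le v+\Gamma(t)$, except with probability $3\beta$. A union bound over $\T$ proves \eqref{eq:envelope}. On that event, the threshold chosen by Algorithm~\ref{alg} satisfies $V(t)\le qR(t)$.
\end{proof}

\subsection{Controlling the FDR without a sensitivity bound}

By Theorem~\ref{thm:lower}, the sensitivity condition cannot be dropped for FDP control. For the FDR, independence of the records is enough. In this subsection only, the records are i.i.d., the $p$-values are defined and marginally valid at every sample size, and $S$ keeps each record independently with probability $1-\gamma$. The parameters $\beta,\gamma\in(0,1)$ and $\theta>0$ are arbitrary.

Draw $B\ge3\beta^{-4/\gamma}\log(1/\beta)$ such subsets, and let $R_b$ be the number of rejections of BHq at level $q$ on $D_{S_b}$. Report the rejections made on $D_{S_1}$ if $\max_bR_b\le e^\theta\min_bR_b$, and report nothing otherwise.

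\begin{theorem}\label{thm:fdr}
For arbitrary $p$-value functions, this procedure satisfies $\fdr\le e^{2\theta}\pi_0q+4\beta$.
\end{theorem}

Here $B$ need not grow with $m$ or $N$. So the check passes with probability tending to one whenever $R_1/r_N\to1$ in probability for some deterministic sequence $r_N$.

\begin{proof}
Form $D'$ from $D$ by redrawing the records outside $S$. The reverse hypercontractive inequality of \cite{MOS} states that any two events $F,F'$ of probability at least $\beta$ satisfy
\begin{equation}\label{eq:mos}
\P(D\in F,\ D'\in F')\ge\beta^{2/(1-\sqrt{1-\gamma})}\ge\beta^{4/\gamma}.
\end{equation}
(General sample spaces follow from finite ones by approximating $F$ and $F'$ in measure.)

Let $\rho=\beta^{4/\gamma}/3$, and let $R_S$ be the BHq count on $D_S=D'_S$. For an integer $k$, define
\[
F_k=\{D:\P_S(R_S\ge k)\le\rho\},\qquad F'_k=\{D:\P_S(R_S<k)\le\rho\}.
\]
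The pairs $(D,S)$ and $(D',S)$ have the same law. Splitting on whether $R_S\ge k$ gives $\P(D\in F_k,D'\in F'_k)\le2\rho$. By \eqref{eq:mos}, one of $F_k$ and $F'_k$ has probability less than $\beta$.

Since $F_0$ is empty and $F_{m+1}$ is everything, there is a largest $k\in\{0,\dots,m\}$ with $\P(F_k)<\beta$. For this deterministic $k$ we also have $\P(F'_{k+1})<\beta$. Outside $F_k\cup F'_{k+1}$, both $\P_S(R_S\ge k)$ and $\P_S(R_S\le k)$ exceed $\rho$. Hence $\min_bR_b\le k\le\max_bR_b$, except with probability $2\beta+2e^{-\rho B}\le4\beta$.

On this event, a nonempty report forces $k\ge1$ and $e^{-\theta}k\le R_1\le e^\theta k$. Its FDP is then at most $\#\{j\in\mathcal H_0:p_j(D_{S_1})\le e^\theta qk/m\}/(e^{-\theta}k)$, which has expectation at most $e^{2\theta}\pi_0q$.
\end{proof}

\section{Power and Privacy of CertifiedBHq}\label{sec:power}

We return to Algorithm~\ref{alg}. In this section, all the $p$-values are $(\eta,\nu)$-sensitive and \eqref{eq:eta} holds.

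\subsection{Matching the power of BHq}

\begin{theorem}\label{thm:power}
Let the $p$-values be $d$-linked, let $q'=e^{-5\theta}q$, and assume $\nu\le q'/m$. Let $\mathcal R^\star$ be the rejection set of BHq at level $q'$ on $P_1,\dots,P_m$. For every $r\ge1$, the probability that $|\mathcal R^\star|\ge r$ and CertifiedBHq misses some element of $\mathcal R^\star$ is at most
\[
\frac{4000\,|\T|}{\omega\theta^2q^2}\Big(\frac dr+\kappa^2\sqrt N\Big).
\]
\end{theorem}

Given the database, even independent features have correlated $p$-values, because they share the subsample. We must show that this covariance is small relative to the product of the two means, each of which may be of order $1/m$. Multiplicative sensitivity enters here for the second time.

\begin{lemma}\label{lem:perm}
Let $f,g$ be positive functions on the $n$-subsets of $\{1,\dots,N\}$ with $\E_Sf=\E_Sg=1$. Suppose that each changes by at most a factor $e^\kappa$, with $\kappa\le1/5$, when one element of the subset is exchanged. For a uniform permutation $\sigma$, the variable $\psi(\sigma)=\E_S[f(S)g(\sigma S)]$ satisfies $\E(\psi-1)_+\le\kappa^2\sqrt N$.
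\end{lemma}

\begin{proof}
We have $\E\psi=1$, so the claim is trivial unless $N\kappa^4\le1$. For a transposition $\tau$, the symmetry $S\leftrightarrow\tau S$ gives
\[
\psi(\sigma)-\psi(\sigma\tau)=\tfrac12\E_S\big[(f(S)-f(\tau S))(g(\sigma S)-g(\sigma\tau S))\big].
\]
The right side is at most $\frac12(e^\kappa-1)^2\psi(\sigma)\le\kappa^2\psi(\sigma)$ in absolute value. Now let $\tau$ exchange two independent uniform indices. The resulting random walk has spectral gap $2/N$ \cite{DS}, so
\[
\var\psi\le\frac N4\,\E(\psi(\sigma)-\psi(\sigma\tau))^2\le\frac{N\kappa^4}4(1+\var\psi).
\]
Therefore $\var\psi\le N\kappa^4$, which implies the claim.
\end{proof}

Write $T(t)=\sum_jh_t(P_j)$ for the total soft count, and put $y(t)=\max\{r,\E T(t)\}$.

\begin{lemma}\label{lem:moments}
If the $p$-values are $d$-linked, then for every $t\in\T$,
\[
\E\,\Xi(t)\le\Big(\frac{4d}r+\kappa^2\sqrt N\Big)y(t)^2,\qquad\var T(t)\le\frac{2d}r\,y(t)^2 .
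\]
\end{lemma}

\begin{proof}
Let $\mu_j=\E x_{j1}$ and $y=y(t)$, so that $\sum_j\mu_j\le y$. Since $0\le x_{kb}\le1$, both $\E(\widehat C_{jk})_+$ and $\operatorname{Cov}(x_{j1},x_{k1})$ are at most $\mu_j$. The pairs that are not unlinked thus contribute at most $dy$ to each of $\E\,\Xi(t)$ and $\var T(t)$.

For an unlinked pair, replace the joint law of the two features by the product of its marginals, in all $N$ records. This changes the expectation of any $[0,1]$-valued statistic of these features by at most $1/m^2$, for a total error of at most $1$ over all pairs. Under the product law, $x_{j1}$ and $x_{k1}$ are independent. Hence $\var T(t)\le dy+1\le2dy^2/r$.

Still under the product law, let $\Pi_j=\E[x_{j1}\mid D]$ and $\Pi_{jk}=\E[x_{j1}x_{k1}\mid D]$. Then
\begin{equation}\label{eq:three}
(\widehat C_{jk})_+\le(\Pi_{jk}-\Pi_j\Pi_k)_++|\overline{x_jx_k}-\Pi_{jk}|+(\Pi_j\Pi_k-\bar x_j\bar x_k)_+ .
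\end{equation}
Permuting the $k$th feature across the records preserves the joint law of the two features, as well as the values of $\Pi_j$ and $\Pi_k$. Apply Lemma~\ref{lem:perm}, conditionally on the features, to $f(S)=h_t(p_j(D_S))/\Pi_j$ and $g(S)=h_t(p_k(D_S))/\Pi_k$. It shows that the first term of \eqref{eq:three} has expectation at most
\[
\kappa^2\sqrt N\,\E[\Pi_j\Pi_k]=\kappa^2\sqrt N\mu_j\mu_k .
\]
The second term has expectation at most $\sqrt{\mu_j\mu_k/B}\le(\mu_j+\mu_k)/(2\sqrt B)$. The third is at most $\Pi_j|\bar x_k-\Pi_k|+\Pi_k|\bar x_j-\Pi_j|$. Each $\bar x_j$ has conditional variance at most $1/(4B)$ given $D$, so this term also has expectation at most $(\mu_j+\mu_k)/(2\sqrt B)$. Summing over pairs and using $B\ge m^2$ gives
\[
\E\,\Xi(t)\le dy+1+\kappa^2\sqrt N\,y^2+2y\le4dy^2/r+\kappa^2\sqrt N\,y^2.\qedhere
\]
\end{proof}

The last lemma compares the soft count with the number of BHq rejections.

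\begin{lemma}\label{lem:soft}
If BHq at any level $q'$ makes $R^\star$ rejections on $P_1,\dots,P_m$, then for all $t>0$,
\[
T(t)\le(1+\theta)\max\{R^\star,mt/q'\}.
\]
\end{lemma}

\begin{proof}
If $k=R(s)>ms/q'$, then $P_{(k)}\le s<q'k/m$, and so $k\le R^\star$. Hence $R(s)\le(s/t)\max\{R^\star,mt/q'\}$ for all $s\ge t$. Substitute this into $T(t)=\int_t^\infty R(s)Kt^Ks^{-K-1}\,\mathrm ds$ and use $K/(K-1)=1+\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Consider the event that, for all $t\in\T$,
\begin{equation}\label{eq:event}
y(t)\le\max\{r,2T(t)\}\qquad\text{and}\qquad\Gamma(t)\le\theta q\,y(t)/10 .
\end{equation}
By Lemma~\ref{lem:moments} and Chebyshev's inequality, the first condition fails at a given $t$ with probability at most $8d/r$. By Markov's inequality, the second fails with probability at most $900(4d/r+\kappa^2\sqrt N)/(\omega\theta^2q^2)$. The sum of these over $\T$ is below the stated bound.

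Suppose that \eqref{eq:event} holds and $R^\star=|\mathcal R^\star|\ge r$. Take $t=(q'R^\star/m)^+$. Lemma~\ref{lem:soft} gives $T(t)\le e^{2\theta}R^\star\le2R^\star$, so $y(t)\le4R^\star$. Consequently,
\[
e^{3\theta}mt+\Gamma(t)\le(e^{-\theta}+0.4\,\theta)\,qR^\star\le qR^\star\le qR(t).
\]
CertifiedBHq thus uses a threshold of at least $t\ge q'R^\star/m$, and rejects all of $\mathcal R^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg} with $\theta=\alpha=1/\log n$, and with $q-\alpha$ in place of $q$. Then $|\T|=O(\log^2n)$ and $\log(1/\omega)=O(\sqrt{\log n}\log\log n)$, so $1/\omega=n^{o(1)}$. Hence \eqref{eq:eta} holds for large $n$. As $m\le n^C$, the $mB$ evaluations and $O(|\T|m^2B)$ operations are polynomial in $n$.

Theorem~\ref{thm:envelope} gives $\P(\fdp>q-\alpha)\le\alpha$, which implies both claims in (a). For (b), apply Theorem~\ref{thm:power} with $r=dn^c$. Here $q'=e^{-5\theta}(q-\alpha)\ge q/2$ for large $n$, and $\kappa^2\sqrt N\le n^{-2c+o(1)}$.
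\end{proof}

\subsection{Preserving privacy}

A mechanism is $(\varepsilon,\delta)$-differentially private if the probability of any output event is at most $e^\varepsilon$ times its probability on an adjacent database, plus $\delta$ \cite{DR}. The private procedure PrivateBHq of \cite{DSZ} is compliant with probability at least $1-0.1q$ \cite[Proposition 4.1]{DSZ}. Its error guarantee concerns a relaxation of the FDR and assumes independent nulls. Later private procedures use mirror-conservative $p$-values \cite{XC} or $e$-values \cite{KGX}. We show that one extra noisy query makes PrivateBHq itself valid under arbitrary dependence. The construction follows the propose-test-release pattern \cite{DL}.

Let $\nu\le q/m$. Let $\mathcal M$ be any $(\varepsilon,\delta)$-differentially private procedure that is compliant at level $q$ with probability at least $1-\alpha_0$. Run it on $D_{S_1}$. If it makes $R\ge1$ rejections, set $t=(qR/m)^+$ and compute
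\[
Q(t)=\frac1B\sum_b\Big(\sum_jx_{jb}\Big)^2,\qquad
L=\log\big(\Xi(t)+\sqrt\kappa\,Q(t)\big)+\frac{6\sqrt\kappa}{\varepsilon'}\Big(\xi+\log\frac1\alpha\Big),
\]
where $\xi$ is a standard Laplace variable. Release the rejections if $3\sqrt{e^L/\omega}\le\theta qR$, and release nothing otherwise.

\begin{theorem}\label{thm:private}
This mechanism is $(\varepsilon+\varepsilon',\delta)$-differentially private. For independent records and arbitrary dependence among the $p$-values, it satisfies
\[
\P(\fdp>e^{5\theta}q)\le\alpha_0+2\alpha .
\]
Suppose further that the conditions of Theorem~\ref{thm:main}(b) hold, that $\theta=\alpha=1/\log n$, and that $\varepsilon'>0$ is fixed. Let $R^\star$ be the BHq count at level $q$ on $D_{S_1}$. Then the probability that $R\ge\max\{dn^c,R^\star/2\}$ and the rejections are withheld tends to zero.
\end{theorem}

The proof is in the appendix. With these parameters, the checked version of PrivateBHq has $\fdr\le(1.1+o(1))q$ under any dependence.

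\section{Discussion}\label{sec:disc}

Multiplicative sensitivity was designed to limit what a $p$-value reveals about one individual. This paper shows that it also lets a database certify that the dependence among its $p$-values is harmless. Weak dependence then becomes a condition for power, and is no longer needed for validity.

Two limitations should be stated. First, the constants are far from practical. The factor $1/\omega$ is subpolynomial in Theorem~\ref{thm:main}, but it is enormous at realistic sizes, where Algorithm~\ref{alg} is valid but would be very conservative. Second, under strong dependence, such as a common factor, $\Gamma$ can be large. One can guard against both by combining \eqref{eq:envelope} with Hommel's inequality \cite{Hommel}, by which $V(t)\le mt(1+\log m)/\alpha$ for all $t$ with probability at least $1-\alpha$. Using the smaller of the two bounds only doubles the error probability.

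Several questions remain. Condition \eqref{eq:eta} allows $N-n$ to be as small as $N\eta$ times logarithmic factors, which is about $\sqrt n$ for standard $p$-values. Our overhead is larger because we pass through Chebyshev's inequality. An efficiently computable certificate that depends on $\log(1/\omega)$ in place of $1/\omega$ would improve both the overhead and the constants. It would also be useful to know the best possible bound under factor dependence, and whether Theorem~\ref{thm:reverse} extends to weakly dependent records.

{\small
\begin{thebibliography}{99}
\bibitem{BH} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 1995.
\bibitem{BY} Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 2001.
\bibitem{BNR} G.~Blanchard, P.~Neuvial, and E.~Roquain. Post hoc confidence bounds on false positives using reference families. \emph{Ann. Statist.}, 2020.
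\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{DS} P.~Diaconis and M.~Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete}, 1981.
\bibitem{Dobriban} E.~Dobriban. The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208, 2026.
\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem{DSZ} C.~Dwork, W.~J. Su, and L.~Zhang. Differentially private false discovery rate control. \emph{J. Privacy and Confidentiality}, 2021. arXiv:1807.04209.
\bibitem{Efron} B.~Efron. Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.}, 2007.
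\bibitem{FL} W.~Fithian and L.~Lei. Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.}, 2022.
\bibitem{GW} C.~Genovese and L.~Wasserman. A stochastic process approach to false discovery control. \emph{Ann. Statist.}, 2004.
\bibitem{GS} J.~J. Goeman and A.~Solari. Multiple testing for exploratory research. \emph{Statist. Sci.}, 2011.
\bibitem{GR} W.~Guo and M.~B. Rao. On control of the false discovery rate under no assumption of dependency. \emph{J. Statist. Plann. Inference}, 2008.
\bibitem{HSG} J.~Hemerik, A.~Solari, and J.~J. Goeman. Permutation-based simultaneous confidence bounds for the false discovery proportion. \emph{Biometrika}, 2019.
\bibitem{Hommel} G.~Hommel. Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biometrical J.}, 1983.
\bibitem{KR} E.~Katsevich and A.~Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.}, 2020.
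\bibitem{KGX} Q.~Kuang, B.~Gang, and Y.~Xia. Gaussian differentially private $e$-values: construction, threshold calibration, and multiple testing. arXiv:2605.29388, 2026.
\bibitem{LR} E.~L. Lehmann and J.~P. Romano. Generalizations of the familywise error rate. \emph{Ann. Statist.}, 2005.
\bibitem{Mein} N.~Meinshausen. False discovery control for multiple tests of association under general dependence. \emph{Scand. J. Statist.}, 2006.
\bibitem{MB} N.~Meinshausen and P.~B\"uhlmann. Stability selection. \emph{J. R. Stat. Soc. B}, 2010.
\bibitem{MOO} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 2010.
\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{Owen} A.~B. Owen. Variance of the number of false discoveries. \emph{J. R. Stat. Soc. B}, 2005.
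\bibitem{RW} J.~P. Romano and M.~Wolf. Control of generalized error rates in multiple testing. \emph{Ann. Statist.}, 2007.
\bibitem{SS} R.~D. Shah and R.~J. Samworth. Variable selection with error control: another look at stability selection. \emph{J. R. Stat. Soc. B}, 2013.
\bibitem{SG} Z.~Shang and W.~Guo. A dimension-free bound on the FDR of the Benjamini--Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898, 2026.
\bibitem{SBW} J.~A. Soloff, R.~F. Barber, and R.~Willett. Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.}, 2024.
\bibitem{STS} J.~D. Storey, J.~E. Taylor, and D.~Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B}, 2004.
\bibitem{Wei} Z.~Wei. Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.
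\bibitem{XC} X.~Xia and Z.~Cai. Adaptive false discovery rate control with privacy guarantee. arXiv:2305.19482, 2023.
\end{thebibliography}
}

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A record is $(w,z_1,\dots,z_m)\in\{0,1\}\times[0,1]^m$. Let $\Lambda$ be the standard exponential law conditioned on $[0,1]$. Let $U_j$ be the upper tail probability, under $\Lambda$, of the sum of the $n$ values of $z_j$. It is $(O(\sqrt{(\log n)/n}),m^{-1-c})$-sensitive for a small $c>0$ \cite[Example 2.7]{DSZ}. Put $a=5\alpha$ and
\[
p_j=\min\{1,U_j/E\},
\]
where $E\in[1/2,1/a]$ is a function of the number $H$ of records with $w=1$, and $E=1/a$ when $H=0$.

We compare two laws, $\P_0$ and $\P_1$. Under both, the coordinates of a record are independent, $z_j=1$ for $j\le m/4$, and $z_j\sim\Lambda$ for $j>m/4$. So $U_j=0$ for $j\le m/4$, and the remaining $U_j$ are independent uniforms. Under $\P_1$ we set $w=0$, which makes the $p$-values $1$-linked. The function $E$ and the law of $w$ under $\P_0$ depend on the setting.

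In setting (i), let $w$ be a fair bit. Choose constants $c_1>c_2$ such that $\P_0(H\le n/2-c_1\sqrt n)\to2.1\alpha$ and $\P_0(H\le n/2-c_2\sqrt n)\to2.4\alpha$. Let $E=1/a$ up to the first cutoff and $E=1/2$ from the second cutoff on, with $\log E$ linear in $H$ in between. One record changes $\log E$ by $O(1/\sqrt n)$, so $p_j$ is $(O(\sqrt{(\log n)/n}),2m^{-1-c})$-sensitive. Conditionally on $E=1/a$, the vector of $p$-values has its $\P_1$ law.

In setting (ii), let $E=1/2$ whenever $H\ge1$, and choose the law of $w$ so that $\P_0(H=0)=2.5\alpha$. All $N$ records have $w=0$ with probability $(2.5\alpha)^{N/n}\to2.5\alpha$. Conditionally on this, the database has its $\P_1$ law.

In both settings, for large $n$, every event $F$ determined by the procedure's output satisfies $\P_0(F)\ge2\alpha\,\P_1(F)$. Moreover, $\E_0E\le2.5\alpha/a+1/2=1$. For $j>m/4$ and $t<1$, it follows that $\P_0(p_j\le t)\le t\,\E_0E\le t$, so these hypotheses are true nulls under $\P_0$. Making more than $m/(4-4q)$ rejections therefore forces $\fdp>q$ under $\P_0$. This event has $\P_0$-probability at most $\alpha$, and hence $\P_1$-probability at most $1/2$.

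Now fix $s$ with $1/(4-4q)<s<1/(4-6q)$. Under $\P_1$ we have $p_j=aU_j$. The fraction of $p$-values that are at most $10\alpha qs$ thus converges in probability to $1/4+3qs/2>s$. So BHq at level $10\alpha q$ makes at least $sm$ rejections with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Condition on $S_1,\dots,S_B$, which are independent of the data, and fix $t\in\T$. Primes denote values on an adjacent database. Each $x_{jb}$ changes by at most a factor $e^\kappa$, so
\[
\widehat C'_{jk}\le e^{2\kappa}\,\overline{x_jx_k}-e^{-2\kappa}\bar x_j\bar x_k=e^{-2\kappa}\widehat C_{jk}+2\sinh(2\kappa)\,\overline{x_jx_k}.
\]
Since $\sum_{j,k}\overline{x_jx_k}=Q$ and $\kappa\le1/5$, we get $\Xi'\le\Xi+4.2\kappa Q$ and $Q'\le(1+2.5\kappa)Q$. Therefore
\[
\Xi'+\sqrt\kappa\,Q'\le(1+4.2\sqrt\kappa+2.5\kappa)(\Xi+\sqrt\kappa\,Q)\le e^{6\sqrt\kappa}(\Xi+\sqrt\kappa\,Q).
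\]
Thus $L$ is an instance of the Laplace mechanism with privacy parameter $\varepsilon'$. The threshold $t$ is a function of the output of $\mathcal M$, so composition and post-processing \cite{DR} give the privacy claim.

Except with probability $\alpha_0+\alpha+\alpha/2$, the output of $\mathcal M$ is compliant, \eqref{eq:envelope} holds, and $\xi\ge-\log(1/\alpha)$. Then $e^L\ge\Xi(t)$, so a released set has $\Gamma(t)\le\theta qR$. By Corollary~\ref{cor}, its FDP is at most $(e^{4\theta}+\theta)q\le e^{5\theta}q$.

For the last claim, take $r=dn^c$. Since $\E Q(t)=\E T(t)^2$, Lemma~\ref{lem:moments} gives $\E[\Xi(t)+\sqrt\kappa\,Q(t)]\le n^{-2c'}y(t)^2$ for some $c'>0$, all $t\in\T$, and all large $n$. By Markov's inequality and a union bound, with probability tending to one,
\[
\Xi(t)+\sqrt\kappa\,Q(t)\le n^{-c'}y(t)^2\qquad\text{for all }t\in\T .
\]
With probability tending to one, the first condition in \eqref{eq:event} also holds for all $t\in\T$, and the last term of $L$ is at most $1$. On these events, if $R\ge\max\{r,R^\star/2\}$, then Lemma~\ref{lem:soft} gives $y(t)\le8R$ at $t=(qR/m)^+$. Hence $e^L\le64e\,n^{-c'}R^2$. Since $\omega\theta^2=n^{-o(1)}$, the release condition holds for large $n$.
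\end{proof}

\end{document}
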